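\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bo}{{\boldsymbol{\omega}}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cdim}{cdim}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Ex}[Lem]{Example.}
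\newenvironment{proof}{\noindent{\bf Proof.}}{\proofend\medskip}

\begin{document}

\begin{center}
{\bfseries\Large Higher-order monotone representation of $\psi$-functions\\[2mm]
and convex representation of multimodal $M$-estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Barczy and P\'ales showed, under regularity assumptions, that an estimating
equation with a unique solution for every sample can be made monotone, and the
corresponding minimization problem convex. We treat equations with several roots.
Supposing only that samples can produce all sign patterns at any $k$ parameter
values, we prove that every estimating function has at most $k$ sign changes, the
$k$th being downward, if and only if $\psi$ is concave with respect to a single
$k$-dimensional Chebyshev system. For continuous losses on an interval that satisfy
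an analogous condition at $2m$ points, the sublevel sets of all empirical risks have
at most $m$ components if and only if the losses become convex in suitable
coordinates on the set of $m$-point distributions. In this case, $2m-1$ is the least
number of variables of any convex representation. Further, for analytic losses on
compact sample and parameter spaces, whose risks are minimized only at interior,
isolated complex critical points, we construct a convex representation whose
dimension does not depend on the sample size. This applies to the Cauchy maximum
likelihood estimator of location with bounded data in every dimension, whereas the
mode of a planar Gaussian kernel density estimate has no such representation.
\end{abstract}

\section{Introduction}
\label{Sec_intro}

Let $X$ be a nonempty set (the sample space) and $\Theta$ be a parameter set.
Following Huber \cite{Hub}, an $M$-estimator based on a sample
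$\bx=(x_1,\dots,x_n)\in X^n$ is a minimizer of $\varrho_\bx$, and a $\psi$-estimator
is a root of $\psi_\bx$, where
\[
 \varrho_\bx(t):=\sum_{i=1}^n\varrho(x_i,t),\qquad
 \psi_\bx(t):=\sum_{i=1}^n\psi(x_i,t),\qquad t\in\Theta,
\]
with given functions $\varrho,\psi:X\times\Theta\to\RR$. Typically
$\psi=-\partial_2\varrho$. The usual way to ensure uniqueness is to take $\varrho$
strictly convex, or $\psi$ strictly decreasing, in the second variable. Barczy and
P\'ales found a converse. We recall it in the following form, see
\cite[Theorems 2.1 and 2.2]{BarPal} together with \cite[Theorem 1]{BarPal2}.

\begin{Thm}[Barczy and P\'ales]\label{Thm_BP}
Let $\Theta$ be a nondegenerate open interval. Suppose that every $\psi_\bx$ is
positive to the left and negative to the right of some point
$\vartheta(\bx)\in\Theta$, that each $\psi(x,\cdot)$ vanishes at $\vartheta(x)$ and
is continuously differentiable elsewhere, and that every $t\in\Theta$ satisfies
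$\vartheta(x)<t<\vartheta(y)$ for some $x,y\in X$. Then there is a positive function
$p$ such that $p\,\psi(x,\cdot)$ is decreasing for all $x\in X$. If, in addition,
$\psi=-\partial_2\varrho$ is continuous in its second variable, then there is a convex
loss that has the same minimizers as $\varrho$ for all samples.
\end{Thm}

Many estimating equations have several roots. The likelihood equation for the Cauchy
location parameter is the classical example, see Barnett \cite{Bar}, Reeds
\cite{Ree} and the survey of Small et al.\ \cite{SmaWanYan}. Then local methods may
miss the global minimizer, and the estimator may jump when the data are perturbed.
It is in this situation that a passage to a convex problem is most needed. This paper
studies two questions. What structure of $\psi$ is forced by a bound on the number of
roots that is valid for all samples? When can a multimodal $M$-estimation problem be
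replaced by a convex one in a fixed number of variables, and how many variables are
required?

Throughout the paper, $\NN$ and $\RR_{++}$ denote the sets of positive integers and
positive real numbers, $\|\cdot\|$ is the Euclidean norm, intervals are nondegenerate,
and monotonicity is meant in the weak sense. Samples may have any size $n\in\NN$.
For weights $\bw\in\RR_{++}^n$, we put
$\varrho_{\bx,\bw}:=\sum_{i=1}^n w_i\varrho(x_i,\cdot)$. A function has at most $N$
sign changes if there are no $N+2$ points at which its values are nonzero and
alternate in sign.

\begin{Def}\label{Def_DP}
Let $\Theta$ be an interval and $k\in\NN$. We say that $\psi:X\times\Theta\to\RR$
\begin{enumerate}[(i)]
\item \emph{possesses the property $[D_k]$} if there are no sample $\bx$ and points
$t_0<\dots<t_k$ in $\Theta$ such that $f:=\psi_\bx$ satisfies
\begin{equation}\label{pattern}
 (-1)^{k-i}f(t_i)>0,\qquad i=0,\dots,k;
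\end{equation}
\item \emph{possesses the placement property $[P_k]$} if, for all $t_1<\dots<t_k$ in
$\Theta$ and $\varepsilon_1,\dots,\varepsilon_k\in\{-1,1\}$, there is a sample $\bx$
with $\varepsilon_i\psi_\bx(t_i)>0$, $i=1,\dots,k$.
\end{enumerate}
\end{Def}

The property $[D_k]$ says that each $\psi_\bx$ has at most $k$ sign changes and, if it
has $k$ of them, then the last one is from positive to negative. The assumptions of
Theorem \ref{Thm_BP} imply $[D_1]$ and $[P_1]$.

\begin{Def}\label{Def_Cheb}
A system $\bo=(\omega_1,\dots,\omega_k)$ of real functions on an interval $\Theta$ is
called a \emph{Chebyshev system} if
\[
 \Phi_\bo(t_1,\dots,t_k):=\det\big(\omega_i(t_j)\big)_{i,j=1}^k>0
 \qquad\text{for all } t_1<\dots<t_k \text{ in }\Theta.
\]
A function $f:\Theta\to\RR$ is \emph{$\bo$-convex} if
$\Phi_{(\bo,f)}(t_0,\dots,t_k)\geq0$ for all $t_0<\dots<t_k$ in $\Theta$, and it is
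\emph{$\bo$-concave} if $-f$ is $\bo$-convex.
\end{Def}

Continuity is not part of this definition. For $k=1$, a function $f$ is $\bo$-concave
if and only if $f/\omega_1$ is decreasing. For $\bo=(1,t,\dots,t^{k-1})$ and smooth
$f$, the condition is $f^{(k)}\leq0$. The standard reference is Karlin and Studden
\cite{KarStu}.

\begin{Def}\label{Def_cdim}
An \emph{$r$-dimensional convex representation} of $\varrho:X\times\Theta\to\RR$
consists of a nonempty convex set $K\subseteq\RR^r$, a function
$\varrho^*:X\times K\to\RR$ that is convex in its second variable, and a map
$\ell:K\to\Theta$ such that, for all samples $\bx$ and weights $\bw$,
\[
 \ell\Big(\argmin_K\varrho^*_{\bx,\bw}\Big)\subseteq\argmin_\Theta\varrho_{\bx,\bw},
\]
and the left hand side is nonempty whenever the right hand side is. The infimum of
such $r$ is called the \emph{convex dimension} of $\varrho$ and is denoted by
$\cdim\varrho$.
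\end{Def}

The objects $K$, $\varrho^*$ and $\ell$ must serve for all sample sizes. No regularity
is required of $\ell$, which strengthens our lower bounds. The representations that we
construct preserve the minimum value and recover all minimizers. The convex dimension
is a finite-sample version of the convex elicitation complexity of Finocchiaro et al.\
\cite{FinFroWag}.

The case of a single root has been studied from several directions.
Theorem \ref{Thm_BP} was motivated by the work of Dar\'oczy and P\'ales \cite{DarPal}
and P\'ales \cite{Pal} on deviation means. Quah and Strulovici \cite{QuaStr} described
the families of functions all of whose positive combinations cross zero at most once
in a given direction. For finite $X$, Finocchiaro and Frongillo \cite{FinFro}
constructed convex losses for continuous real-valued elicitable statistics under mild
assumptions. For several roots, it is classical that generalized convexity bounds the
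number of sign changes, see P\'olya \cite{Pol} and \cite{KarStu}. We do not know of an
earlier converse for families that are merely closed under addition. The replacement
of a parameter by the moments of a distribution is familiar from polynomial
optimization, see Lasserre \cite{Las}. It gives a convex representation at once if the
losses span a finite-dimensional space, which we do not assume.

The rest of the paper is organized as follows. In Section \ref{Sec_concave}, we prove
that, under $[P_k]$, the property $[D_k]$ holds if and only if all the functions
$\psi(x,\cdot)$ are concave with respect to one $k$-dimensional Chebyshev system, see
Theorem \ref{Thm_main}. No continuity or measurability is needed. The placement
property cannot be omitted, but for smooth $\psi$ a local version holds without it,
see Theorem \ref{Thm_local}. In Section \ref{Sec_convex}, for continuous losses with
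the corresponding placement property, we show that a problem with at most $m$ valleys
is a convex problem in $2m-1$ variables, and in no fewer, see
Theorem \ref{Thm_convex}. In Section \ref{Sec_analytic}, we replace placement by
analyticity, compactness and an isolation condition, and prove that the convex
dimension is finite, also for vector parameters, see Theorem \ref{Thm_analytic}. The
Cauchy likelihood with bounded data is treated in Corollary \ref{Cor_Cauchy}.

\section{Estimating equations with several roots and the generalized concavity of
$\psi$ in its second variable}
\label{Sec_concave}

Let $\cC$ be the convex cone generated by the functions $\psi(x,\cdot)$, $x\in X$.
If a member of $\cC$ has prescribed strict signs at finitely many points, then so does
some $\psi_\bx$: one approximates the coefficients by rational numbers and clears the
denominators. Hence $\psi_\bx$ may be replaced by an arbitrary member of $\cC$ in
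Definition \ref{Def_DP}.

For a finitely supported signed measure $\lambda$ on $\Theta$, we write $\lambda[t]$
for its mass at $t$ and $\lambda(f):=\sum_t\lambda[t]f(t)$. Let $\cC^\circ$ be the
convex cone of those $\lambda$ for which $\lambda(f)\leq0$ for all $f\in\cC$. The
property $[P_k]$ implies that
\begin{equation}\label{support}
 \text{every nonzero element of $\cC^\circ$ has at least $k+1$ atoms,}
\end{equation}
because otherwise some $f\in\cC$ would have the signs of $\lambda$ on its support. A
convex cone in $\RR^k$ that lies in no closed half-space is the whole space.
Therefore, by \eqref{support}, the members of $\cC$ take arbitrary prescribed values
at any $k$ points.

\begin{Thm}\label{Thm_main}
Let $X$ be a nonempty set, $\Theta$ be an interval, $k\in\NN$, and let
$\psi:X\times\Theta\to\RR$ possess the property $[P_k]$. Then the following two
assertions are equivalent:
\begin{enumerate}[(i)]
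\item $\psi$ possesses the property $[D_k]$.
\item There is a Chebyshev system $\bo=(\omega_1,\dots,\omega_k)$ on $\Theta$ such
that $\psi(x,\cdot)$ is $\bo$-concave for all $x\in X$.
\end{enumerate}
Moreover, any such $\bo$ is continuous at each point where all the functions
$\psi(x,\cdot)$ are continuous.
\end{Thm}

\begin{proof}
For $S=\{t_0<\dots<t_k\}$, expansion along the last row gives
\begin{equation}\label{expansion}
 \Phi_{(\bo,f)}(S)=\sum_{i=0}^k(-1)^{k-i}\,\Phi_\bo(S\setminus\{t_i\})\,f(t_i),
\end{equation}
where sets are listed in increasing order. Under (ii), this is nonpositive for all
$f\in\cC$, which excludes \eqref{pattern}. Thus (ii) implies (i).

Now assume (i). We call $\lambda$ \emph{alternating on $S$} if its support is $S$ and
$(-1)^{k-i}\lambda[t_i]>0$ for all $i$. Let $A_S$ be the set of those elements of
$\cC^\circ$ that are alternating on $S$ and have total variation $1$. We are going to
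select one element from each $A_S$ so that all of them annihilate the same
$k$-dimensional space.

\emph{Step 1: a single set $S$.}
The restriction of $\cC$ to $S$ is disjoint from the open orthant \eqref{pattern}. By
separation, there is a nonzero $\lambda\in\cC^\circ$ carried by $S$ with
$(-1)^{k-i}\lambda[t_i]\geq0$ for all $i$. By \eqref{support}, these inequalities are
strict for every such $\lambda$. Hence $A_S$ is nonempty and compact. Furthermore,
\begin{equation}\label{rigid}
 \text{if $\lambda\in\cC^\circ$ is carried by $S$ and $\lambda[\max S]>0$, then
 $\lambda$ is alternating on $S$.}
\end{equation}
Indeed, the segment joining $\lambda$ to an element of $A_S$ consists of nonzero
elements of $\cC^\circ$, so no coordinate vanishes along it by \eqref{support}.

\emph{Step 2: finite subsets.}
Let $F=\{s_1<\dots<s_N\}\subseteq\Theta$ with $N>k$. For $j=1,\dots,N-k$, choose
$\lambda_j\in A_{\{s_j,\dots,s_{j+k}\}}$, and let $B\subseteq\cC^\circ$ be the convex
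cone generated by these $N-k$ measures. We claim that $B\cap A_S\neq\emptyset$ for
every $(k+1)$-element set $S\subseteq F$.

We use induction on the number of points of $F$ in $[\min S,\max S]$. If it is $k+1$,
the claim holds by construction. Otherwise, take $s\in F\setminus S$ in this interval
and put
\[
 S':=(S\cup\{s\})\setminus\{\max S\},\qquad S'':=(S\cup\{s\})\setminus\{\min S\}.
\]
By the induction hypothesis, there are $\lambda'\in B\cap A_{S'}$ and
$\lambda''\in B\cap A_{S''}$. To the right of $s$, the set $S''$ has exactly one more
point than $S'$. Thus $\lambda'[s]$ and $\lambda''[s]$ have opposite signs, and
\[
 \lambda:=|\lambda''[s]|\,\lambda'+|\lambda'[s]|\,\lambda''\in B
\]
is carried by $S$. Its mass at $\max S$ is positive, so it is alternating by
\eqref{rigid}. After normalization, the claim follows.

\emph{Step 3: the whole interval.}
Let $A:=\prod_S A_S$, where $S$ runs over the $(k+1)$-element subsets of $\Theta$.
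This space is compact by Tychonoff's theorem. For $(\lambda_S)\in A$ and
$F\subseteq\Theta$ with more than $k$ points, define
\[
 U_F:=\{u:F\to\RR\;:\;\lambda_S(u)=0\text{ for all }S\subseteq F\}.
\]
If $u\in U_F$ vanishes on a $k$-element set $T$, then the equations
$\lambda_{T\cup\{t\}}(u)=0$ yield $u=0$. Hence $\dim U_F\leq k$, and restriction maps
$U_{F'}$ injectively into $U_F$ whenever $F\subseteq F'$.

For finite $F$, let $Z_F\subseteq A$ be the set on which $\dim U_F\geq k$. It is
closed, since it is given by an upper bound on the rank of a matrix. It is nonempty
by Step 2, since $B$ spans a space of dimension at most $N-k$. Also,
$Z_{F'}\subseteq Z_F$ for $F\subseteq F'$. Consequently, some family $(\lambda_S)$
belongs to every $Z_F$. Fix such a family and a $k$-element set $T$. Each function on
$T$ has a unique extension in $U_F$ for every finite $F\supsetneq T$, and these
extensions are compatible. Therefore $\dim U_\Theta=k$.

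Let $\bo$ be a basis of $U_\Theta$. No nonzero element of $U_\Theta$ has $k$ zeros, so
$\Phi_\bo$ does not vanish. The measures on $S$ annihilating $\bo$ form a
one-dimensional space. Thus the functional \eqref{expansion} is a nonzero multiple of
$\lambda_S$, and the numbers $\Phi_\bo(S\setminus\{t_i\})$, $i=0,\dots,k$, have a
common sign. Any two $k$-element sets can be connected by exchanging one point at a
time. Hence $\Phi_\bo$ has a constant sign, which is positive after replacing
$\omega_1$ by $-\omega_1$ if necessary. Then \eqref{expansion} is a positive multiple
of $\lambda_S(f)$, and it is nonpositive for all $f\in\cC$. This proves (ii).

Finally, let $\bo$ be as in (ii), let $u$ be one of its components, and let $T$ be a
$k$-element set containing a given point $\tau$. Choose $f,g\in\cC$ with $f=u$ and
$g=-u$ on $T$. The functions $f-u$ and $g+u$ are $\bo$-concave and vanish on $T$.
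By \eqref{expansion} with $S=T\cup\{t\}$, their values at $t\notin T$ are both
nonnegative or both nonpositive. Thus $u(t)$ lies between $f(t)$ and $-g(t)$ for all
$t$. If $f$ and $g$ are continuous at $\tau$, then so is $u$.
\end{proof}

For $k=1$, the function $p:=1/\omega_1$ is a multiplier as in Theorem \ref{Thm_BP},
now obtained without differentiability.

We next show that, for smooth $\psi$, the placement property of an appropriate order
holds automatically on small intervals. Let us write
$j_kf:=(f,f',\dots,f^{(k-1)})$. We need two lemmas, the second of which is a form of
P\'olya's generalized Rolle theorem.

\begin{Lem}\label{Lem_jets}
Let $\mathcal K$ be a convex cone of $k-1$ times continuously differentiable functions
on an open interval. If $\{j_kf(\tau):f\in\mathcal K\}=\RR^k$, then the same equality
holds at all points of a neighbourhood of $\tau$, and the members of $\mathcal K$ take
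arbitrary values at any $k$ points of this neighbourhood.
\end{Lem}

\begin{proof}
Choose $2k$ members of $\mathcal K$ for which $j_kf(\tau)$ runs over the coordinate
vectors and their negatives. Sufficiently small perturbations of these vectors still
generate $\RR^k$ as a convex cone. This applies to $j_kf(t)$ for $t$ near $\tau$, and to
the vectors of divided differences $((i-1)!\,f[t_1,\dots,t_i])_{i=1}^k$ for distinct
$t_1,\dots,t_k$ near $\tau$. The latter vector is an invertible linear image of
$(f(t_i))_{i=1}^k$.
\end{proof}

\begin{Lem}\label{Lem_Polya}
For $k\in\NN$ and $M>0$, there is $\eta>0$ with the following property. If $f$ is $k$
times continuously differentiable and $f^{(k)}\leq M\|j_kf\|$ on an interval $J$ of
length at most $\eta$, then \eqref{pattern} fails for all $t_0<\dots<t_k$ in $J$.
\end{Lem}

\begin{proof}
Suppose that \eqref{pattern} holds. For $\delta>0$, put
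\[
 a:=\frac{M\,j_kf}{\sqrt{\|j_kf\|^2+\delta^2}},\qquad
 Lg:=g^{(k)}-\langle a,j_kg\rangle.
\]
Then $a$ is continuous, $\|a\|\leq M$ and $Lf\leq M\delta$. Let $u_1,\dots,u_k$ be the
solutions of $Lu=0$ for which $j_ku_i(t_0)$ is the $i$th coordinate vector. If $\eta$
is small in terms of $k$ and $M$, then the Wronskians of $(u_1,\dots,u_i)$, $i\leq k$,
are positive on $J$ by Gronwall's inequality, and $g(t):=(t-t_0)^k/k!$ satisfies
$Lg\geq1/2$ on $J$. The positivity of the Wronskians gives P\'olya's factorization
$L=v_kDv_{k-1}\cdots Dv_0$, where $D$ is differentiation and $v_0,\dots,v_k$ are
positive functions, see \cite{Pol}.

For small $\delta$, the function $\tilde f:=f-2M\delta g$ still satisfies
\eqref{pattern}, and $L\tilde f\leq0$. By the mean value theorem, each differentiation
turns an alternating sign pattern ending with a positive value into such a pattern
with one point fewer. Hence $L\tilde f$ is positive somewhere, a contradiction.
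\end{proof}

\begin{Thm}\label{Thm_local}
Let $\Theta$ be an open interval and $N\in\NN$. Assume that $\psi$ is $N+1$ times
continuously differentiable in its second variable and that every $\psi_\bx$ has at
most $N$ sign changes. Then each subinterval of $\Theta$ contains an interval $J$ on
which one of the functions $\psi$, $-\psi$ is either nonpositive or possesses the
properties $[P_k]$ and $[D_k]$ for some $k\leq N+1$. In the latter case, it is concave
with respect to a continuous $k$-dimensional Chebyshev system on $J$.
\end{Thm}

\begin{proof}
Let $k(t)$ be the largest $k\in\{0,\dots,N+2\}$ with $\{j_kf(t):f\in\cC\}=\RR^k$.
Lemma \ref{Lem_jets} shows that $k(t)\leq N+1$. Applied at a point where $k(t)$ is
maximal in a given open subinterval, it also provides a compact interval $I$ on which
$k(t)$ equals a constant $k$ and, if $k\geq1$, the property $[P_k]$ holds.

Consider the compact set of pairs $(t,a)\in I\times\RR^{k+1}$ such that $\|a\|=1$ and
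$\sum_{i=0}^ka_if^{(i)}(t)\leq0$ for all $f\in\cC$. By the definition of $k(t)$, every
$t\in I$ occurs in such a pair, and always $a_k\neq0$. Hence $|a_k|$ is bounded away
from zero. The points $t$ that occur with $a_k>0$, and those that occur with $a_k<0$,
form two closed sets covering $I$. One of them contains an interval, and we may assume
that it is the first, replacing $\psi$ by $-\psi$ if necessary. On this interval,
$\psi\leq0$ if $k=0$. If $k\geq1$, then there is an $M>0$ such that
$f^{(k)}\leq M\|j_kf\|$ there for all $f\in\cC$. Lemma \ref{Lem_Polya} yields $[D_k]$
on a subinterval, and Theorem \ref{Thm_main} gives the last assertion.
\end{proof}

For location families, the same two lemmas yield a characterization that needs neither
smoothness nor placement.

\begin{Cor}\label{Cor_location}
Let $g:\RR\to\RR$ be continuous and $\psi(x,t):=g(t-x)$, $x,t\in\RR$. The number of
sign changes of $\psi_\bx$ in $[0,1]$ is bounded over all samples if and only if
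$P(D)g\leq0$ in the sense of distributions for some nonzero real polynomial $P$.
\end{Cor}

\begin{proof}
Let $h$ run over the nonnegative smooth functions with compact support. The
convolutions $g*h$ form a convex cone of smooth functions, and they are pointwise
limits of members of $\cC$. So a bound $N$ on the number of sign changes is inherited
by them. By Lemma \ref{Lem_jets}, the vectors $j_{N+2}(g*h)(1/2)$ lie in a closed
half-space. Thus $P(D)(g*h)(1/2)\leq0$ for some $P\neq0$ and all $h$, that is,
$P(D)g\leq0$.

Conversely, $P(D)g\leq0$ implies $P(D)(\psi_\bx*h)\leq0$. Put $k:=\deg P$. If $k=0$,
there are no sign changes. Otherwise, Lemma \ref{Lem_Polya} applies to one of
$\pm\psi_\bx*h$, with $M$ depending only on $P$. Hence $\psi_\bx*h$ has at most $k$
sign changes on each interval of length $\eta$. Letting $h$ tend to the unit mass at
zero, we get the same for $\psi_\bx$. It remains to cover $[0,1]$ by finitely many such
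intervals.
\end{proof}

The next example shows that in Theorem \ref{Thm_main} it is not enough to assume
$[P_k]$ near every point.

\begin{Ex}\label{Ex_local}
Let $\Theta:=\RR$, $X:=\RR\times\{\pm\sin,\pm\cos\}$ and
\[
 \psi((a,h),t):=h(t)-\max\{|t-a|-1/2,\,0\}^2 .
\]
For a sample of size $n$, we have $f:=\psi_\bx/n=H-G$, where $|H|\leq1$, $H''+H=0$, and
$G$ is nonnegative and convex. Hence $f''+f\leq0$ almost everywhere. Let $s<t$ and
$f(s),f(t)>0$. Then
\[
 2>G(s)+G(t)\geq2\max\{(t-s-1)/2,\,0\}^2,
\]
so $t-s<3<\pi$. The function $u:=\cos(\,\cdot-(s+t)/2)$ is positive on $[s,t]$, and
$u^2(f/u)'$ is decreasing there, because its derivative is $u(f''+f)$. Thus $f>0$ on
$[s,t]$, which proves $[D_2]$.

On every interval of length $1$, the functions $\pm\sin$ and $\pm\cos$ are restrictions
of members of $\cC$, so $[P_2]$ holds there. If a system $\bo=(\omega_1,\omega_2)$ as
in Theorem \ref{Thm_main} existed, then $\sin$ would be both $\bo$-convex and
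$\bo$-concave on each such interval, hence a linear combination of $\omega_1$ and
$\omega_2$ there. The coefficients agree on overlapping intervals. So a nontrivial
linear combination of $\omega_1$ and $\omega_2$ would vanish at $0$ and $\pi$, which is
impossible.
\proofend
\end{Ex}

\section{Convex representation of $M$-estimators with boundedly many local minima}
\label{Sec_convex}

Our lower bounds rest on the following lemma. Its argument is due to Ramaswamy and
Agarwal \cite{RamAga} and Finocchiaro et al.\ \cite{FinFroWag}.

\begin{Lem}\label{Lem_flat}
Suppose that $\varrho$ has an $r$-dimensional convex representation. Let $\bx\in X^n$
and $\bw\in\RR_{++}^n$ be such that $\varrho_{\bx,\bw}$ attains its minimum. Then there
is a linear subspace $H\subseteq\RR^n$ of codimension at most $r$ such that
\[
 \argmin_\Theta\varrho_{\bx,\bw}\subseteq\argmin_\Theta\varrho_{\bx,\bw+\bh}
 \qquad\text{for all $\bh\in H$ with $\bw\pm\bh\in\RR_{++}^n$.}
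\]
\end{Lem}

\begin{proof}
Extend $\varrho^*(x_i,\cdot)$ by $+\infty$ outside $K$, and let $c$ minimize
$\varrho^*_{\bx,\bw}$. These functions have the same domain, so the sum rule
\cite[Theorem 23.8]{Roc} gives subgradients $v_i\in\RR^r$ of $\varrho^*(x_i,\cdot)$ at
$c$ with $\sum_iw_iv_i=0$. Put $H:=\{\bh:\sum_ih_iv_i=0\}$. For $\bh$ as in the
statement, $c$ minimizes $\varrho^*_{\bx,\bw\pm\bh}$, and hence $\ell(c)$ minimizes
both functions $\varrho_{\bx,\bw\pm\bh}$. When two functions have a common minimizer,
every minimizer of their average minimizes each of them.
\end{proof}

Let $\Theta$ be an interval and $m\in\NN$. We say that $\varrho$ is \emph{$m$-free} on
a subinterval $J$ if, for all disjoint nonempty sets $A,B\subseteq J$ with
$|A|+|B|\leq2m$, there is a sample $\bx$ such that
$\max_A\varrho_\bx<\min_B\varrho_\bx$. This is precisely the property $[P_{2m}]$ on $J$
for the function
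\begin{equation}\label{level}
 \psi((x,b),t):=b-\varrho(x,t),\qquad (x,b)\in X\times\RR,\quad t\in\Theta.
\end{equation}
For $m=1$, it says that either of two parameter values is strictly preferred to the
other by some sample, and it holds for the losses in Theorem \ref{Thm_BP}.

\begin{Thm}\label{Thm_convex}
Let $X$ be a nonempty set, $\Theta$ be an interval, $m\in\NN$, and let
$\varrho:X\times\Theta\to\RR$ be continuous in its second variable and $m$-free on
$\Theta$. Then the following three assertions are equivalent:
\begin{enumerate}[(i)]
\item For all samples $\bx$ and $b\in\RR$, the set $\{t\in\Theta:\varrho_\bx(t)<b\}$
has at most $m$ connected components.
\item There is a continuous Chebyshev system $\bo=(1,\varphi_1,\dots,\varphi_{2m-1})$
on $\Theta$ such that $\varrho(x,\cdot)$ is $\bo$-convex for all $x\in X$.
\item There are a convex set $K\subseteq\RR^{2m-1}$ and a bijection $c\mapsto\nu_c$
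from $K$ onto the set of probability measures carried by at most $m$ points of
$\Theta$ such that, for all $x\in X$, the function
\begin{equation}\label{rhostar}
 K\ni c\mapsto\varrho^*(x,c):=\int_\Theta\varrho(x,t)\,\nu_c(\dd t)
\end{equation}
is convex.
\end{enumerate}
If they hold, then
\begin{equation}\label{dimension}
 \cdim\varrho=2m-1.
\end{equation}
Assertion (ii) implies (i) and (iii) without $m$-freeness, and it implies
\eqref{dimension} as soon as $\varrho$ is $m$-free on some subinterval.
\end{Thm}

\begin{proof}
We use the notation of Section \ref{Sec_concave} for the function \eqref{level}. Then
$\cC^\circ$ consists of the finitely supported signed measures $\lambda$ with total
mass zero and $\lambda(\varrho(x,\cdot))\geq0$ for all $x\in X$. Assertion (i) is
equivalent to $[D_{2m}]$. Indeed, if $\{\varrho_\bx<b\}$ has more than $m$ components,
we get \eqref{pattern} after decreasing $b$ slightly, and the converse is clear.

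$(i)\Longleftrightarrow(ii)$. The implication from (ii) to $[D_{2m}]$ follows from
\eqref{expansion}. Under (i), Theorem \ref{Thm_main} gives a continuous Chebyshev
system $\bo$ for which all the functions $b-\varrho(x,\cdot)$ are $\bo$-concave.
Letting $b\to\pm\infty$, we get $\Phi_{(\bo,1)}=0$. Thus the constant $1$ lies in the
linear span of $\bo$, and a change of basis with positive determinant yields (ii).

$(ii)\Longrightarrow(iii)$. Put $\varphi:=(\varphi_1,\dots,\varphi_{2m-1})$ and
$K:=\conv\varphi(\Theta)$. We use the existence of generalized Gaussian quadratures
\cite[Chapter II, Sections 2 and 3]{KarStu}: for a continuous Chebyshev system of $2m$
functions on a compact interval, every finite positive measure has the same integrals
of these functions as a positive measure carried by at most $m$ points of the
interval. Hence each $c\in K$ equals $\int\varphi\,\dd\nu_c$ for a probability measure
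$\nu_c$ carried by at most $m$ points. This measure is unique, because no nonzero
signed measure on $2m$ points annihilates $\bo$. So $c\mapsto\nu_c$ is a bijection of
the required kind.

Next, we verify the Markov--Krein inequality in the form
\begin{equation}\label{MK}
 \nu_c(f)\leq\alpha(f),
\end{equation}
where $f$ is $\bo$-convex and $\alpha$ is a finitely supported probability measure with
$\int\varphi\,\dd\alpha=c$. We may assume that $\lambda:=\alpha-\nu_c\neq0$. Consider
the signed measures of total variation $1$ that are carried by the support of
$\lambda$, weakly have the signs of $\lambda$, and annihilate $\bo$. They form a
polytope that is cut out of an orthant by $2m+1$ linear equations. Each vertex therefore
has at most $2m+1$ atoms, and so it is a nonzero multiple of a functional
\eqref{expansion} with $k=2m$. Like $\lambda$, it has at most $m$ negative atoms. Hence
the multiple is positive, and the vertex is nonnegative on $f$. A positive multiple of
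$\lambda$ is a convex combination of vertices, which proves \eqref{MK}.

Applying \eqref{MK} to $\alpha:=(1-s)\nu_{c_0}+s\nu_{c_1}$, where $s\in[0,1]$, we see
that \eqref{rhostar} is convex.

$(iii)\Longrightarrow(i)$. Let $\iota(t)\in K$ correspond to the unit mass at $t$, and
let $t_0<\dots<t_{2m}$. By Radon's theorem, there are probability measures $\alpha$ and
$\beta$ on disjoint subsets of these points with
$\int\iota\,\dd\alpha=\int\iota\,\dd\beta=:c$. We may assume that $\beta$ has at most
$m$ atoms. Jensen's inequality gives $\alpha-\nu_c\in\cC^\circ$ and
$\beta-\nu_c\in\cC^\circ$. By \eqref{support}, we have $\beta=\nu_c$. Thus each
increasing $(2m+1)$-tuple carries an element of $\cC^\circ$ with total variation $1$
and at most $m$ negative atoms. Let us call such elements admissible.

By \eqref{support}, all $2m+1$ masses of an admissible element are nonzero. Two
admissible elements on the same tuple are not negative multiples of each other. So the
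segment between them avoids zero, and they have the same signs by \eqref{support}.
By the continuity of $\varrho$, the tuples with a given sign vector form a closed
subset of the connected set of all increasing tuples. Hence the sign vector is the same
for all tuples. Now let $t_{i+1}\downarrow t_i$, keeping the other points fixed, and
take a limit of the mass vectors along a subsequence. The limit defines an element of
$\cC^\circ$ on $2m$ points, which must be zero. Therefore its $i$th and $(i+1)$st
entries are nonzero and opposite. This shows that the signs alternate. As at most $m$
of them are negative, admissible elements are alternating, and $[D_{2m}]$ follows.

It remains to prove \eqref{dimension}, assuming (ii) and $m$-freeness on a subinterval
$J$. Take $K$ and $\nu_c$ as constructed from (ii). Since
$\varrho^*_{\bx,\bw}(c)=\int\varrho_{\bx,\bw}\,\dd\nu_c$, we have
\begin{equation}\label{argmins}
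 c\in\argmin_K\varrho^*_{\bx,\bw}
 \quad\Longleftrightarrow\quad
 \text{$\nu_c$ is carried by $\argmin_\Theta\varrho_{\bx,\bw}$.}
\end{equation}
Choosing an atom of $\nu_c$ as $\ell(c)$, we get $\cdim\varrho\leq2m-1$.

The set $K_J:=\conv\varphi(J)$ has nonempty interior, and $\nu_c$ is carried by $J$ for
$c\in K_J$. For distinct $c,c'\in K_J$, apply $m$-freeness to the supports of the
positive and negative parts of $\nu_{c'}-\nu_c$. This gives $x\in X$ with
$\varrho^*(x,c')<\varrho^*(x,c)$. Take a closed ball with centre $c_0$ and radius
$\varepsilon$ in the interior of $K_J$. Convex functions are continuous there, so, by
compactness, there are $x_1,\dots,x_n\in X$ such that
\[
 \min_{1\leq i\leq n}\big(\varrho^*(x_i,c+\varepsilon v)-\varrho^*(x_i,c)\big)<0
\]
for all unit vectors $v$ and all $c$ near $c_0$. Convex functions are differentiable
almost everywhere, so we can choose such a $c$ at which each $\varrho^*(x_i,\cdot)$ has
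a gradient $g_i$. By convexity, $\min_i\langle g_i,v\rangle<0$ for all $v\neq0$. Thus
$g_1,\dots,g_n$ generate $\RR^{2m-1}$ as a convex cone. Representing $-\sum_ig_i$ in
this cone, we get $\bw\in\RR_{++}^n$ with $\sum_iw_ig_i=0$. Then $c$ minimizes
$\varrho^*_{\bx,\bw}$, and the atoms of $\nu_c$ minimize $\varrho_{\bx,\bw}$.

Given any $r$-dimensional convex representation, let $H$ be as in Lemma
\ref{Lem_flat}. For small $\bh\in H$, the atoms of $\nu_c$ minimize
$\varrho_{\bx,\bw+\bh}$. By \eqref{argmins}, the interior point $c$ minimizes
$\varrho^*_{\bx,\bw+\bh}$, whence $\sum_ih_ig_i=0$. So $H$ lies in the kernel of a
linear map of rank $2m-1$, and $r\geq2m-1$.
\end{proof}

If $\Theta$ is compact, then (i) holds whenever every $\varrho_\bx$ has at most $m$
local minimizers, since each component of a sublevel set contains one. For $m=1$,
assertion (iii) says that all losses become convex after one change of the parameter.
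In general, the $2m-1$ variables encode $m$ candidate parameter values and their
probabilities.

\begin{Ex}\label{Ex_bimodal}
Let $X=\Theta:=\RR$ and $\varrho(x,t):=g(t-x)$, where $g(u):=|u|^5-u^2$. This is, up to
a constant, the negative log-likelihood of a location family with a bimodal density.
The translates of $g$ span an infinite-dimensional space, since their singular points
differ. As $g'''(u)=60u|u|$ is increasing, assertion (ii) of Theorem \ref{Thm_convex}
holds with $\bo=(1,t,t^2,t^3)$. At $u=0,\pm1,\pm2$, the vector $(g',g'',g''')(u)$ equals
\[
 (0,-2,0),\qquad(\pm3,18,\pm60),\qquad(\pm76,158,\pm240),
\]
and these five vectors generate $\RR^3$ as a convex cone. By Lemma \ref{Lem_jets},
applied to \eqref{level}, the loss is $2$-free on a short interval. Hence
$\cdim\varrho=3$. The convex problem is to minimize the expectation of $\varrho_\bx$
over two-point distributions, parametrized by their first three moments.
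\proofend
\end{Ex}

\section{Convex representation of $M$-estimators with analytic losses}
\label{Sec_analytic}

In this section, the parameter may be a vector, and no placement property is assumed.
Ties and degenerate minima are allowed. Division by the partial derivatives of the
risk plays a role similar to that of the gradient ideal in polynomial optimization, see
Nie et al.\ \cite{NieDemStu}.

\begin{Thm}\label{Thm_analytic}
Let $X$ be a nonempty compact metric space, $\Theta\subseteq\RR^d$ be nonempty and
compact, and $\Omega\subseteq\CC^d$ be a connected open set containing $\Theta$. Let
$\varrho:X\times\Omega\to\CC$ be continuous, holomorphic in its second variable, and
real on $X\times\Theta$. Assume that, for every Borel probability measure $\mu$ on $X$,
the risk $R_\mu:=\int_X\varrho(x,\cdot)\,\mu(\dd x)$ satisfies one of the following
conditions:
\begin{enumerate}[(a)]
\item $d=1$ and $R_\mu$ is not constant on $\Omega$;
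\item each global minimizer of $R_\mu$ on $\Theta$ is an interior point of $\Theta$ in
$\RR^d$ and an isolated zero of $\nabla R_\mu$ in $\Omega$.
\end{enumerate}
Then the restriction of $\varrho$ to $X\times\Theta$ has finite convex dimension. More
precisely, there are $r\in\NN$, a continuous injection $\iota:\Theta\to\RR^r$, and a
convex representation on $K:=\conv\iota(\Theta)$ such that $\ell\circ\iota$ is the
identity and, for all $\bx$ and $\bw$,
\[
 \min_K\varrho^*_{\bx,\bw}=\min_\Theta\varrho_{\bx,\bw},\qquad
 \argmin_K\varrho^*_{\bx,\bw}=\conv\iota\Big(\argmin_\Theta\varrho_{\bx,\bw}\Big).
\]
\end{Thm}

\begin{proof}
Put $f_\mu:=R_\mu-\min_\Theta R_\mu$. The probability measures on $X$ form a compact
space in the weak topology. The function $f_\mu$ and its derivatives depend
continuously on $\mu$, uniformly on compact subsets of $\Omega$.

\emph{Step 1: local approximation.}
Fix $\mu_0$ and $z\in\Theta$. We show that there are neighbourhoods $\mathcal N$ of
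$\mu_0$ and $V\subseteq\Theta$ of $z$ such that, for all $\mu\in\mathcal N$ and
$x\in X$, some real polynomial $q$ satisfies
\begin{equation}\label{approx}
 |\varrho(x,\cdot)-q|\leq f_\mu/3
\end{equation}
on $V$, the degree of $q$ being bounded independently of $\mu$ and $x$. If
$f_{\mu_0}(z)>0$, then the constant $q:=\varrho(x,z)$ works by uniform continuity.

Suppose that $f_{\mu_0}(z)=0$. We construct $s\in\NN$, an open polydisc $\Delta$ centred
at $z$ with closure in $\Omega$, and bounded holomorphic functions
$F_{\mu,1},\dots,F_{\mu,d}$ on $\Delta$, depending continuously on $\mu$ in the supremum
norm, such that
\begin{equation}\label{divisors}
 F_{\mu_0,j}(t)=(t_j-z_j)^s\quad\text{on }\Delta,\qquad
 |F_{\mu,j}|^2\leq Cf_\mu\quad\text{on }\Theta\cap\Delta.
\end{equation}
Here and below, $C$ denotes constants independent of $\mu$ and $x$.

If $R_{\mu_0}$ satisfies (a), then $f_{\mu_0}$ has a zero of finite order $s$ at $z$. So
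$(t-z)^s=af_{\mu_0}$ with $a$ holomorphic near $z$, and we take $F_{\mu,1}:=af_\mu$.

If $R_{\mu_0}$ satisfies (b), we use the analytic Nullstellensatz \cite{GunRos}: a
holomorphic germ vanishing on the zero set of an ideal has a power in that ideal. It
gives $s\in\NN$ and functions $a_{jl}$, holomorphic near $z$, with
$(t_j-z_j)^s=\sum_la_{jl}\,\partial_lf_{\mu_0}$. We take
$F_{\mu,j}:=\sum_la_{jl}\,\partial_lf_\mu$. On a fixed real ball about $z$, the
functions $f_\mu$ are nonnegative and have uniformly bounded first and second
derivatives. Hence, for a small fixed $\eta>0$ and all real $t$ near $z$,
\[
 0\leq f_\mu\big(t-\eta\nabla f_\mu(t)\big)\leq f_\mu(t)-\frac\eta2\|\nabla f_\mu(t)\|^2,
\]
which yields \eqref{divisors}.

Let $\mathcal A$ be the Banach space of bounded holomorphic functions on $\Delta$, and
let $Q$ be the space of polynomials of degree less than $3s$ in each variable. Define
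\[
 T_\mu:Q\times\mathcal A^d\to\mathcal A,\qquad
 T_\mu(q,h_1,\dots,h_d):=q+\sum_{j=1}^dF_{\mu,j}^3\,h_j .
\]
Taylor expansion with remainder, in one variable after the other, gives a linear right
inverse $E$ of $T_{\mu_0}$. It is bounded by Cauchy's estimates and the maximum
principle. For $\mu$ near $\mu_0$, the operator $T_\mu E$ is within $1/2$ of the
identity. Thus $E(T_\mu E)^{-1}$ is a uniformly bounded right inverse of $T_\mu$.
Applying it to $\varrho(x,\cdot)$ and using \eqref{divisors}, we get $q\in Q$ with
$|\varrho(x,\cdot)-q|\leq Cf_\mu^{3/2}$ on $\Theta\cap\Delta$. We may replace the
coefficients of $q$ by their real parts. Since $f_{\mu_0}(z)=0$, we have
$Cf_\mu^{1/2}\leq1/3$ near $(\mu_0,z)$, and \eqref{approx} follows.

\emph{Step 2: global approximation.}
For fixed $\mu_0$, cover $\Theta$ by the interiors of finitely many neighbourhoods $V$,
and combine the corresponding polynomials by a fixed continuous partition of unity. For
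$\mu$ near $\mu_0$, this gives functions $q$ that satisfy \eqref{approx} on all of
$\Theta$ and lie in a fixed finite-dimensional space. Finitely many such neighbourhoods
cover the set of probability measures. Adding up their spaces, we obtain a
finite-dimensional space $W$ of continuous real functions such that, for all $\mu$ and
$x$, some $q\in W$ satisfies \eqref{approx} on $\Theta$. We enlarge $W$ by the
coordinate functions.

\emph{Step 3: the convex loss.}
Let the components of $\iota$ form a basis of $W$. We say that a probability measure
$\nu$ on $\Theta$ represents $c\in K$ if $\int\iota\,\dd\nu=c$. Define
\[
 \varrho^*(x,c):=\min\Big\{\int_\Theta\varrho(x,t)\,\nu(\dd t)\;:\;
 \nu\text{ represents }c\Big\}.
\]
The minimum is attained by weak compactness. Mixing representing measures shows that it
is convex in $c$.

Fix $\bx$ and $\bw$, where we may assume that $\sum_iw_i=1$, and let $\mu$ have mass
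$w_i$ at $x_i$. Put $b:=\min_\Theta R_\mu$ and $Z:=\argmin_\Theta R_\mu$. Choose
$q_i\in W$ satisfying \eqref{approx} for $x_i$, and let $\bar q:=\sum_iw_iq_i$. Then
$|R_\mu-\bar q|\leq f_\mu/3$, so
\begin{equation}\label{qbar}
 b+\tfrac23f_\mu\leq\bar q\leq b+\tfrac43f_\mu .
\end{equation}
Let $\nu_i$ attain the minimum defining $\varrho^*(x_i,c)$. All the measures $\nu_i$
give the same integral to any element of $W$. Therefore
\[
 \varrho^*_{\bx,\bw}(c)
 =\sum_{i=1}^nw_i\int\big(\varrho(x_i,\cdot)-q_i+\bar q\big)\,\dd\nu_i
 \geq b+\frac13\sum_{i=1}^nw_i\int f_\mu\,\dd\nu_i .
\]
Thus $\varrho^*_{\bx,\bw}(c)\geq b$, and equality forces each $\nu_i$ to be carried by
$Z$, whence $c\in\conv\iota(Z)$. Conversely, if $c\in\conv\iota(Z)$, then a
representing measure carried by $Z$ shows that $\varrho^*_{\bx,\bw}(c)\leq b$. This
proves the two equalities of the theorem.

Finally, for $c\in\conv\iota(Z)$, every representing measure $\nu$ has
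$\int\bar q\,\dd\nu=b$, so it is carried by $Z$ in view of \eqref{qbar}. Hence we may
define $\ell(c)$, independently of the sample, as any point in the support of any
measure representing $c$. In particular, we may take $\ell(\iota(t)):=t$.
\end{proof}

Condition (a) is usually checked from the behaviour of $R_\mu$ at infinity. Condition
(b) is more delicate. For the Cauchy likelihood, we verify it with the help of minimal
surfaces.

\begin{Cor}\label{Cor_Cauchy}
Let $d\in\NN$, let $X\subseteq\RR^d$ be nonempty and compact, $\Theta:=\RR^d$, and
$\varrho(x,t):=\ln(1+\|t-x\|^2)$. Then $\cdim\varrho<\infty$.
\end{Cor}

\begin{proof}
The loss extends holomorphically to $\Omega:=\{t\in\CC^d:\|\operatorname{Im}t\|<1\}$,
where $1+\sum_j(t_j-x_j)^2$ has positive real part. Projecting a point outside
$\conv X$ onto $\conv X$ strictly decreases all losses. So the set $Z$ of minimizers of
a risk $R:=R_\mu$ is a nonempty compact subset of $\conv X$, and we may replace
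$\Theta$ by a closed ball containing $\conv X$ in its interior. If $d=1$, then (a)
holds, since $R(t)\to\infty$ as $t\to\infty$. Let $d\geq2$.

For orthonormal vectors $e,e'$ and $y:=t-x$, the sum of the second derivatives of
$\varrho(x,\cdot)$ in the directions $e$ and $e'$ is
\[
 \frac4{1+\|y\|^2}-\frac{4\langle y,e\rangle^2+4\langle y,e'\rangle^2}{(1+\|y\|^2)^2}
 \geq\frac4{(1+\|y\|^2)^2}.
\]
Consequently, on $\RR^d$,
\begin{equation}\label{twoconvex}
 D^2R(e,e)+D^2R(e',e')>0 .
\end{equation}
In particular, the kernel of the Hessian at a point $z\in Z$ has dimension at most one.
After a rotation, we may assume that its block in the variables $t_2,\dots,t_d$ is
invertible. Near $z$, the equations $\partial_2R=\dots=\partial_dR=0$ then define a
holomorphic curve $t_1\mapsto\gamma(t_1)$, parametrized by the first coordinate and
real for real $t_1$. The complex critical points of $R$ near $z$ correspond to the zeros
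of $(R\circ\gamma)'$. So either $z$ is an isolated complex critical point, or
$R\circ\gamma$ is constant and $Z$ coincides near $z$ with a real analytic arc.

The points of the second kind are exactly the non-isolated points of $Z$. If there are
any, they form a compact one-dimensional manifold without boundary, which contains a
smooth Jordan curve $\Gamma$. By the solution of Plateau's problem due to Douglas
\cite{Dou}, there is a continuous map $u$ of the closed unit disc into $\RR^d$ that maps
the unit circle homeomorphically onto $\Gamma$, is harmonic in the open disc, and
satisfies $\|\partial_1u\|=\|\partial_2u\|$ and
$\langle\partial_1u,\partial_2u\rangle=0$ there. The Laplacian of $R\circ u$ is
\[
 D^2R(\partial_1u,\partial_1u)+D^2R(\partial_2u,\partial_2u).
\]
By \eqref{twoconvex}, it is nonnegative, and it is positive wherever $Du\neq0$. On the
unit circle, $R\circ u=\min R$. By the maximum principle, $R\circ u$ is constant. Thus
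$u$ is constant, a contradiction. Hence (b) holds, and Theorem \ref{Thm_analytic}
applies.
\end{proof}

After a linear change of variables, Corollary \ref{Cor_Cauchy} covers the maximum
likelihood estimator of location for every multivariate Student distribution with known
scatter matrix and degrees of freedom, the data being confined to a fixed bounded set.
The next example shows that analyticity and compactness alone are not sufficient.

\begin{Ex}\label{Ex_Gauss}
Let $\Theta:=\RR^d$ and $\varrho(x,t):=-\exp(-\|t-x\|^2/2)$, so that the $M$-estimator
is the mode of a Gaussian kernel density estimate. As before, all minimizers lie in
$\conv X$. If $d=1$ and $X$ is compact, then $R_\mu$ is negative and tends to $0$ at
infinity. So (a) holds and $\cdim\varrho<\infty$.

Now let $d=2$ and let $X$ be the circle of radius $2$ about the origin. We show that
$\cdim\varrho=\infty$. Let $\mu_n$ be the uniform distribution on the vertices
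$x_1,\dots,x_n$ of a regular $n$-gon in $X$, and let $\tau_n$ minimize $R_{\mu_n}$. The
risks $R_{\mu_n}$ converge locally uniformly to the risk of the uniform distribution on
$X$, whose Laplacian at the origin is $-2\mathrm e^{-2}<0$. Hence, along a subsequence,
$\tau_n\to\tau\neq0$. All rotations of $\tau_n$ by multiples of $2\pi/n$ minimize
$R_{\mu_n}$.

For $x\in X$ and $\|t\|=\|\tau\|$, the loss is a nonzero constant multiple of
$\exp(2\|\tau\|\cos\alpha)$, where $\alpha$ is the angle between $x$ and $t$. This is
not a trigonometric polynomial, so the kernel has nonzero minors of arbitrarily large
order. By continuity, the dimension of the affine hull of
\[
 \Big\{(\varrho(x_i,t))_{i=1}^n\;:\;t\in\argmin R_{\mu_n}\Big\}
\]
tends to infinity along the subsequence. The subspace $H$ of Lemma \ref{Lem_flat} is
orthogonal to all differences of these vectors. Thus its codimension cannot remain
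bounded, and no finite-dimensional convex representation exists.
\proofend
\end{Ex}

\section{Concluding remarks}

Under the placement property, generalized concavity is the only possible reason for an
estimating equation to have at most $k$ sign changes, with the orientation prescribed
in $[D_k]$, for all samples. Under the corresponding assumption on a continuous loss, a
one-parameter problem with at most $m$ valleys has convex dimension exactly $2m-1$. The
results of Barczy and P\'ales \cite{BarPal} on monotone representation concern the case
$k=m=1$. For analytic losses with compact sample and parameter spaces, we obtained
finite convex dimension under an isolation condition, which the Cauchy likelihood
satisfies in every dimension.

These are existence results, and we make no claim about the cost of computing the
representations. In particular, the proof of Theorem \ref{Thm_analytic} gives no
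explicit bound on the dimension. We do not know whether assertion (i) of Theorem
\ref{Thm_convex} alone, without $m$-freeness, bounds the convex dimension of a
continuous loss in terms of $m$.

\end{document}
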